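# A near-optimal IPM for monotone horizontal linear complementarity problems with search arcs built from $t-\sqrt t$

Claude

*Autonomous unpublished manuscript*

Gong, Xi and Yuan apply the function $\varphi(t)=t-\sqrt t$ to the centering equation of the monotone horizontal linear complementarity problem (HLCP). We ask whether anything in this problem singles out that function. The answer is yes, when $\varphi$ is used to bend the step. We add to their algorithm a step along an arc $z+(1-t)\Delta_1+\varphi(t)\Delta_2$. From a well-centered, strictly feasible start, the resulting algorithm keeps the usual short-step bound. It also ends at an exact solution within $O(2.6^n)$ iterations, for arbitrary real monotone data and without strict complementarity. Moreover, it is near-optimal on every instance: it matches, in $O(n^{3/2}S\log n)$ iterations, the progress of any curve that consists of $S$ rational arcs of bounded degree and lies in a fixed wide neighborhood of the central path. An iteration takes $O(n^4)$ real arithmetic operations, comparisons and radicals. Straight steps within a fixed wide neighborhood give neither exact termination nor this near-optimality, even for $n=2$.

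**KEYWORDS** linear complementarity, interior-point method, search arc, straight line complexity, HLCP

## Introduction

Since Karmarkar (1984), most iteration bounds for interior-point methods (IPMs) have depended on an accuracy or on the encoding length of the data. For linear complementarity problems, this is true of the classical bounds of Kojima et al. (1991) and of the recent ones of Ma et al. (2026).

Darvay (2003) obtained new search directions by transforming the centering equation with the square root. Darvay et al. (2016) used $\varphi(t)=t-\sqrt t$ for linear programming, and Gong et al. (2023) carried this choice to the monotone HLCP. Their bound $O(\sqrt n\log\frac n\epsilon)$ is shared by many other functions, so it gives no reason to prefer $\varphi$.

For linear programming, stronger guarantees are known. Vavasis and Ye (1996) gave an exact method whose iteration bound depends only on the constraint matrix, and Lan et al. (2009) gave a trust-region version. Allamigeon et al. (2018) showed that path following with straight steps can need exponentially many iterations. Later, Allamigeon et al. (2025) constructed an IPM that is within a factor $O(n^{3/2}\log n)$ of every piecewise linear curve in a fixed wide neighborhood and needs at most $O(2^nn^{3/2}\log n)$ iterations. Dadush et al. (2026) describe the subsequent developments.

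A monotone HLCP presents an additional obstacle, because it may have no strictly complementary solution. Monteiro and Wright (1994) showed that a large class of methods then converges only linearly. Mizuno (1996), Stoer et al. (1998) and Sturm (1999) restored superlinear convergence by using the fact that some variables behave like $\sqrt\mu$ near the end of the path. Illés et al. (2000) gave an exact rounding procedure. These results take effect only below a value of $\mu$ that depends on the data.

In this study, we show that segments and arcs bent by $t-\sqrt t$ suffice along the entire central path. The number needed is bounded in terms of $n$ alone, and rational arcs of any fixed degree, such as those of higher-order or ellipse-based methods, save at most a factor $O(n^{3/2}\log n)$. Given a well-centered start, this extends the near-optimality theorem of Allamigeon et al. (2025), with the same factor, from linear programs to monotone HLCPs and from straight to curved competitors. We know of no earlier path-following method for the monotone HLCP with either guarantee.

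Three ideas are borrowed. Arcs that are polynomial in $\sqrt\mu$ come from the work on superlinear convergence. Our least-squares problem is a three-class version of the trust-region step of Lan et al. (2009). The count in Lemma 4.4 adapts the singular-value argument of Allamigeon et al. (2025). The main new steps are Lemmas 4.5 and 4.7.

## The central path of HLCP

Let $n\ge2$, $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The problem is to find $z=(x,y)$ with

$$Ny-Mx=q,\qquad x,y\ge0,\qquad x^Ty=0. \tag{1}$$

Let $F$ be the polyhedron defined by the first two conditions. Put $g(z)=x^Ty$ and $L=\{(x,y):Ny-Mx=0\}$. The coordinates $x_i$ and $y_i$ of $z$ form the $i$th *pair*, and $j'$ denotes the partner of an index $j\in\{1,\dots,2n\}$.

Products, quotients and powers of vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. For an index set $C$, the vector $w_C$ agrees with $w$ on $C$ and vanishes elsewhere. Two positive numbers are *within a factor $K$* if their ratio lies in $[1/K,K]$.

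We make the same two assumptions as Gong et al. (2023).

### Interior point condition

The set $F$ contains a point $z>0$.

### The monotonic property

We have $g(u)\ge0$ for all $u\in L$.

Applying this property to the difference of two points $z,\tilde z\in F$ gives

$$\sum_{j=1}^{2n} z_j\tilde z_{j'}\le g(z)+g(\tilde z). \tag{2}$$

For $z>0$, monotonicity makes the map $(\Delta x,\Delta y)\mapsto y\Delta x+x\Delta y$ injective on $L$. Since $\dim L\ge n$, we have $\dim L=n$, and the map is a bijection onto $\mathbb R^n$.

For each $\mu>0$ there is a unique $z(\mu)\in F$ with $x(\mu)y(\mu)=\mu e$, and it depends continuously on $\mu$ (Kojima et al., 1991; Monteiro and Tsuchiya, 1996). We use the following proximity measure and, for $0<\eta\le1$, the following wide neighborhood:

$$\delta(z,\mu)=\Big\|\frac{xy}\mu-e\Big\|,\qquad \mathcal N(\eta)=\Big\{z\in F:\ z>0,\ xy\ge\eta\frac{g(z)}n e\Big\}.$$

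## Search directions and search arcs for HLCP

Let $z\in F$ be positive and let $v=\sqrt{xy/\mu}$. Newton's method for $\varphi(xy/\mu)=\varphi(e)$ gives the direction $\Delta z=(\Delta x,\Delta y)\in L$ of Gong et al. (2023):

$$y\Delta x+x\Delta y=\mu vp_v,\qquad p_v=\frac{2(v-v^2)}{2v-e}. \tag{3}$$

To define the arc, put $L_z=\{u/z:u\in L\}$. Let $h\in L_z$ be the unique vector with $h_j+h_{j'}=1$ for all $j$. Set

$$k_j=\begin{cases}0,&h_j<1/4,\\ 1,&1/4\le h_j\le 3/4,\\ 2,&h_j>3/4.\end{cases} \tag{4}$$

Then $k_j+k_{j'}=2$. This is a guess that $z_j(\mu)$ currently behaves like $\mu^{k_j/2}$.

For $w^{(1)},w^{(2)}\in L_z$ and $w^{(0)}=e-w^{(1)}-w^{(2)}$, consider

$$\hat z(t)=z\big(w^{(0)}+\sqrt t\,w^{(1)}+t\,w^{(2)}\big)=z+(1-t)\Delta_1+\varphi(t)\Delta_2. \tag{5}$$

Here $\Delta_1=-z(w^{(1)}+w^{(2)})$ and $\Delta_2=-zw^{(1)}$ belong to $L$. We choose the coefficients by the least-squares problem

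$$E(t)=\min_{w^{(1)},w^{(2)}\in L_z}\ \sum_{j=1}^{2n}\ \sum_{l\in\{0,1,2\}\setminus\{k_j\}}t^{-\max(k_j-l,\,0)}\big(w_j^{(l)}\big)^2,\qquad 0<t\le1. \tag{6}$$

The function $E$ is nonincreasing. If $E(1)\le\frac1{800}$, put

$$t^*=\inf\{t\in(0,1]:E(t)\le\tfrac1{800}\}.$$

If $t^*>0$, we take $\hat t\le\min(1,9t^*)$ with $E(\hat t)\le\frac1{800}$ and use the minimizer of (6) at $\hat t$. If $t^*=0$, we take $\hat t=0$, impose $w^{(l)}_j=0$ for $l<k_j$, and minimize the remaining terms of (6).

## Primal-dual interior-point algorithm with search arcs

1) Let $\theta=\frac1{15\sqrt n}$. Start from $(z,\mu)=(z^0,\mu^0)$, where $z^0\in F$ and $\delta(z^0,\mu^0)\le\frac1{12}$.

2) Compute $k$ from (4). If $E(1)>\frac1{800}$, go to step 4.

3) Compute $\hat t$ and the arc (5). If $\hat t=0$, return $\hat z(0)$ and stop. Otherwise replace $(z,\mu)$ by $(\hat z(\hat t),\hat t\mu)$.

4) Replace $\mu$ by $(1-\theta)\mu$. Solve (3), replace $z$ by $z+\Delta z$, and go to step 2.

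An iteration is one pass through steps 2–4. An *operation* is a real arithmetic operation, a comparison, or a radical $\sqrt[p]{c}$ with $c>0$.

## Convergence analyses

The first lemma is a version of the known analysis of (3), included for completeness.

**Lemma 4.1.** *Let $z\in F$ and $\delta(z,\mu)\le\frac14$. For $0\le\xi\le1$, the point $z+\xi\Delta z$ is positive and*

$$\delta(z+\xi\Delta z,\mu)\le\frac{1-\xi}4+\frac\xi{12}.$$

**Proof.** Since $v_i\ge\sqrt3/2$,

$$|(p_v)_i|=\frac{2|1-v_i^2|}{2v_i+1-1/v_i}\le\frac43|1-v_i^2|,\qquad \frac{(v_i-1)^2}{2v_i-1}\le\frac25(1-v_i^2)^2 .$$

Put $d_x=v\Delta x/x$ and $d_y=v\Delta y/y$. Then $d_x+d_y=p_v$ and $d_x^Td_y\ge0$, so $\|d_x\|^2+\|d_y\|^2\le\|p_v\|^2\le\frac19$. This gives positivity and $\|d_xd_y\|\le\frac1{18}$. Finally,

$$\frac{(x+\xi\Delta x)(y+\xi\Delta y)}\mu-e=(1-\xi)(v^2-e)+\xi\frac{(v-e)^2}{2v-e}+\xi^2d_xd_y,$$

and $\frac1{40}+\frac1{18}<\frac1{12}$. ∎

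**Lemma 4.2.** *Let $z\in F$, $\delta(z,\mu)\le\frac1{12}$ and $E(1)\le\frac1{800}$. Then $\hat t$ and the arc can be computed in $O(n^4)$ operations. For every positive $t\in[\hat t,1]$, we have $\hat z(t)>0$ and $\delta(\hat z(t),t\mu)\le\frac16$. If $\hat t=0$, then $\hat z(0)$ solves (1) and is maximally complementary, that is, its support contains the support of every solution.*

**Proof.** For each $j$, the two entries $w_j^{(l)}$ that occur in (6) determine the third. Hence (6) is a least-squares problem of full column rank $2n$. With $\lambda=1/t$, its value is $\det\hat H(\lambda)/\det H(\lambda)$, where $H$ is the Gram matrix of the weighted columns and $\hat H$ also includes the right-hand side. Their entries are polynomials of degree at most two in $\lambda$.

Thus $E(1/\lambda)\le\frac1{800}$ exactly when

$$f(\lambda)=800\det\hat H(\lambda)-\det H(\lambda)=\sum_{a=0}^{4n+2}c_a\lambda^a\le0 .$$

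Interpolation gives the coefficients in $O(n^4)$ operations. We have $t^*=0$ exactly when $f$ is identically zero or has a negative leading coefficient.

Otherwise $\lambda^*=1/t^*$ is a root of $f$. Let $a$ index a term of largest modulus at $\lambda^*$. Since $2\sum_{p\ge1}3^{-p}=1$, some term $b\ne a$ has modulus at least $3^{-|a-b|}$ times as large. Therefore $\lambda^*$ is within a factor 3 of $\lambda_{ab}=|c_a/c_b|^{1/(b-a)}$. Among 1 and all the numbers $\lambda_{ab}/3\ge1$, take the largest with $f\le0$. It lies in $[\lambda^*/9,\lambda^*]$, so its reciprocal is a valid $\hat t$.

If $t^*=0$, the minimizers of (6) stay bounded as $t\to0$, because all weights are at least one. Any limit point shows that the constrained problem is feasible with value at most $\frac1{800}$.

For positive $t\in[\hat t,1]$, write

$$\hat z_j(t)=z_jt^{k_j/2}(1+\varepsilon_j),\qquad \varepsilon_j=\sum_{l\ne k_j}\big(t^{(l-k_j)/2}-1\big)w_j^{(l)} .$$

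By (6), $\|\varepsilon\|^2\le\frac2{800}$. Hence $\hat z(t)>0$. Since $k_j+k_{j'}=2$,

$$\delta(\hat z(t),t\mu)\le\frac1{12}+\frac{13}{12}\Big(\sqrt2\,\|\varepsilon\|+\frac{\|\varepsilon\|^2}2\Big)\le\frac16 .$$

If $\hat t=0$, letting $t\to0$ shows that $\hat z(0)$ is a solution. For any solution $z^*$, (2) gives $z_j^*\hat z_{j'}(t)\le\frac76nt\mu$, so $z^*\le2n\hat z(t)$. Letting $t\to0$ proves the last claim. ∎

If $\delta(z,\mu)\le\frac16$, then

$$\delta(z,(1-\theta)\mu)\le\frac{1/6+\theta\sqrt n}{1-\theta}\le\frac14 .$$

Hence the algorithm is well defined, every iteration starts with $\delta\le\frac1{12}$, and the whole trajectory lies in $\mathcal N(3/5)$, apart from the final solution.

**Lemma 4.3.** *(a) If $\mu\le\tilde\mu$, then $z(\mu)\le2n\,z(\tilde\mu)$.*

*(b) If $z\in F$, $g(z)\le2n\mu$ and $xy\ge\eta\mu e$ with $0<\eta\le1$, then each $z_j$ is within a factor $3n/\eta$ of $z_j(\mu)$.*

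**Proof.** By (2), every $z\in F$ satisfies $z_j/z_j(\mu)\le n+g(z)/\mu$. This proves (a) and the upper bound in (b). The lower bound follows from $z_j\ge\eta\mu/z_{j'}\ge\eta z_j(\mu)/(3n)$. ∎

We measure the central path by the number of power laws needed to describe it.

**Definition.** Let $0\le\mu_*<\mu^0$, $K\ge1$ and $D\ge2$. A *$(T,K,D)$-model* on $(\mu_*,\mu^0]$ assigns to each pair $i$ a cover of this range by intervals, with at most $T$ intervals over all pairs. On each interval of pair $i$, the function $x_i(\mu)$ must be within a factor $K$ of some $c\mu^\alpha$, where $c>0$ and $\alpha\in[0,1]$ is rational with denominator at most $D$.

Models are used only in the analysis. Fix one for the next three lemmas. After trimming, the intervals of each pair are open and disjoint, and they miss only finitely many points of the range.

Write $m_j(\mu)=c\mu^\alpha$ when $z_j=x_i$, and put $m_{j'}(\mu)=\mu/m_j(\mu)$. Then every $z_j(\mu)$ is within a factor $K$ of $m_j(\mu)$. The exponents $\alpha_j$ of these functions satisfy $\alpha_j+\alpha_{j'}=1$. Define the index sets

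$$P=\{j:\alpha_j>0\},\qquad Q=\{j:\alpha_j>\tfrac12\},$$

which depend on $\mu$. For $C\in\{P,Q\}$, the bound on the denominators gives

$$\alpha_j-\alpha_l\ge\frac1{2D}\qquad(j\in C,\ l\notin C). \tag{7}$$

Consider the quadratic form on $L$

$$G_{C,\mu}(u)=\big\|(u/m(\mu))_C\big\|^2-\big\|(u/m(\mu))_{C^c}\big\|^2 .$$

Let $\nu_C(\mu)$ be the largest dimension of a subspace on which it is nonpositive. The form is then positive definite on a subspace of dimension $n-\nu_C(\mu)$. Call an open interval *quiet* if no $m_j$ changes its formula there and both $\nu_P$ and $\nu_Q$ are constant.

**Lemma 4.4.** *At most $5T$ quiet intervals cover all but finitely many points of $(\mu_*,\mu^0]$.*

**Proof.** The pairs change formula at most $T-n$ times in total. These changes cut the range into at most $T$ intervals. On each of them, extend the formulas to the positive endpoints.

Within such an interval, passing from $\mu$ to $\mu/r$ with $r\ge1$ multiplies $u_j/m_j(\mu)$ by $r^{\alpha_j}$. By (7), $G_{C,\mu/r}(u)\le0$ implies $G_{C,\mu}(u)\le0$. So $\nu_C$ cannot increase as $\mu$ decreases.

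At an endpoint where $p$ pairs change formula, the two versions of the form agree on a subspace of codimension at most $2p$. Thus $\nu_C$ jumps by at most $2p$ there. Since $0\le\nu_C\le n$, each of $\nu_P$ and $\nu_Q$ drops at most $n+2(T-n)\le2T$ times within the intervals. Cutting at these drops proves the lemma. ∎

The next lemma shows that monotonicity permits only the exponents $0,\frac12,1$ on a long quiet interval, and that one arc crosses almost all of it.

**Lemma 4.5.** *Put $\Gamma=4nK$ and $R=\Gamma^{20D}$. Let $(a,b)$ be quiet, and let an iteration start at $(z,\mu)$ with $aR<\mu<b/R$. Then $\alpha_j=k_j/2$ for all $j$, $E(1)\le\frac1{800}$, and $t^*\le aR/\mu$.*

**Proof.** Note that $\Gamma\ge4n$ and $\sqrt{2n}\le\Gamma/2$. By Lemma 4.3(b), $z_j$ is within a factor $\Gamma$ of $m_j(\mu)$. Fix any $r\ge R$ with $\mu/r>a$, and let $r^\alpha$ be the vector with entries $r^{\alpha_j}$.

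*Step 1: splitting $L_z$.* Let $C\in\{P,Q\}$. Choose a subspace of dimension $\nu_C$ on which $G_{C,\mu/r}\le0$, and one of dimension $n-\nu_C$ on which $G_{C,R\mu}\ge0$. Dividing by $z$ gives subspaces $W_C$ and $U_C$ of $L_z$, respectively. We have

$$\|(r^\alpha w)_C\|\le\Gamma^2\|(r^\alpha w)_{C^c}\|\qquad(w\in W_C). \tag{8}$$

By (7) and $R^{1/(2D)}=\Gamma^{10}$,

$$\|w_C\|\le\Gamma^{-8}\|w_{C^c}\|\quad(w\in W_C),\qquad \|u_{C^c}\|\le\Gamma^{-8}\|u_C\|\quad(u\in U_C).$$

The two subspaces therefore meet only in zero, and $L_z=U_C\oplus W_C$. Let $\pi_C$ be the projection onto $U_C$ along $W_C$.

If $s=u+w$ with $u\in U_C$ and $w\in W_C$, then $\sigma=\|u_{C^c}\|+\|w_C\|$ satisfies $\sigma\le\Gamma^{-8}(2\|s\|+\sigma)$. Since $u-s_C=u_{C^c}-w_C$, we obtain

$$\|\pi_Cs-s_C\|\le\Gamma^{-7}\|s\|\qquad(s\in L_z). \tag{9}$$

Put $\zeta=z(\mu/r)/z$ and $c=e-\zeta\in L_z$. The model gives $0<\zeta_j\le\Gamma^2r^{-\alpha_j}$. Hence

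$$\|c\|\le\Gamma^3/2,\qquad \|r^\alpha\zeta\|\le\Gamma^3/2,\qquad \|\zeta_P\|\le\Gamma^{-17}.$$

Since $Q\subseteq P$, (9) yields

$$\|\pi_Pc-e_P\|\le\Gamma^{-4},\qquad \|\pi_Qc-e_Q\|\le\Gamma^{-4}. \tag{10}$$

*Step 2: the exponents.* By monotonicity,

$$g_z(w)=\sum_{i=1}^nv_i^2w_iw_{i'}\ge0\qquad(w\in L_z),$$

where $\frac{11}{12}\le v_i^2\le\frac{13}{12}$. Consider $s=e_P-3ne_Q$. The product $s_is_{i'}$ equals $0$ for a pair with exponents $\{0,1\}$, equals $1$ for a pair with both exponents $\frac12$, and equals $1-3n$ for any other pair.

Suppose that a pair of the last kind exists. Then

$$g_z(s)\le\tfrac{13}{12}(n-1)-\tfrac{11}{12}(3n-1)\le-n.$$

By (10), some $w\in L_z$ has $\|w-s\|\le\Gamma^{-3}$. Also $\|s\|\le\Gamma^2/2$, so

$$|g_z(w)-g_z(s)|\le\tfrac{13}{12}\big(\|s\|\,\|w-s\|+\tfrac12\|w-s\|^2\big)<1 .$$

This gives $g_z(w)<0$, a contradiction. Therefore $\alpha=(e_P+e_Q)/2$.

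*Step 3: the guess is correct.* By (10), some $\hat\alpha\in L_z$ has $\|\hat\alpha-\alpha\|\le\Gamma^{-4}$. Put $w=h-\hat\alpha\in L_z$. Since $g_z(w)\ge0$,

$$\sum_iv_i^2(w_i^2+w_{i'}^2)\le\sum_iv_i^2(w_i+w_{i'})^2 .$$

Both $h$ and $\alpha$ sum to one on each pair, so the right side is at most $\frac{13}6\Gamma^{-8}$. Thus $\|w\|\le2\Gamma^{-4}$ and $\|h-\alpha\|\le3\Gamma^{-4}<\frac14$. Hence $k=2\alpha$.

*Step 4: the arc.* Let $J=P\setminus Q$, and take

$$w^{(2)}=\pi_Q\pi_Pc,\qquad w^{(1)}=\pi_Pc-w^{(2)},\qquad w^{(0)}=\zeta+(c-\pi_Pc).$$

These vectors sum to $e$. Since $\|\pi_Pc\|\le\Gamma$, (9) and (10) give

$$\|w^{(2)}-e_Q\|\le2\Gamma^{-4},\qquad \|w^{(1)}-e_J\|\le3\Gamma^{-4}.$$

The terms of (6) with $l>k_j$ therefore sum to at most $13\Gamma^{-8}$.

For the other terms we use (8). We have $c-\pi_Pc\in W_P$, and the exponents vanish outside $P$, so

$$\|(r^\alpha w^{(0)})_P\|\le\Gamma^3/2+\Gamma^2(\Gamma^3/2+\Gamma)\le\Gamma^5 .$$

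Also $w^{(1)}\in W_Q$ and $\|w^{(1)}\|\le\Gamma$, so $r\|w^{(1)}_Q\|\le\Gamma^3\sqrt r$. Consequently,

$$\|w^{(0)}_J\|^2\le\frac{\Gamma^{10}}r,\qquad \|w^{(0)}_Q\|^2\le\frac{\Gamma^{10}}{r^2},\qquad \|w^{(1)}_Q\|^2\le\frac{\Gamma^{10}}r .$$

Their weights in (6) are $t^{-1}$, $t^{-2}$ and $t^{-1}$. At $t=R/r\le1$, we get

$$E(R/r)\le13\Gamma^{-8}+3\Gamma^{10}/R<\tfrac1{800}.$$

Letting $\mu/r$ decrease to $a$ proves the lemma. ∎

**Lemma 4.6.** *If a $(T,K,D)$-model exists on $(\mu_*,\mu^0]$, then $O(\sqrt n\,DT\log(nK))$ iterations start with $\mu>\mu_*$.*

**Proof.** Each such iteration starts in the closure of one of the quiet intervals $(a,b)$ of Lemma 4.4. Every completed iteration multiplies $\mu$ by at most $1-\theta$. Hence $O(\theta^{-1}\log R)$ iterations start in $[b/R,b]$. If $a>0$, the same bound holds for $[a,9aR]$.

By Lemma 4.5, an iteration starting in $(aR,b/R)$ stops the algorithm if $a=0$, and ends with $\mu\le9aR$ otherwise. Each quiet interval thus accounts for $O(\sqrt n\,D\log(nK))$ iterations. ∎

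It remains to construct models. Let $V_j$ be the number of distinct positive values taken by coordinate $j$ at the vertices of $F$, and let $V=\sum_jV_j$.

**Lemma 4.7.** *There is a $(2V+n,\,8n^2,\,2)$-model on $(0,\mu^0]$.*

**Proof.** Fix a pair $\{i,i'\}$ with $z_i=x_i$. For $j\in\{i,i'\}$ and each positive vertex value $\beta$ of coordinate $j$, take the smallest interval containing

$$\{\mu\in(0,\mu^0]:\ \beta/(2n)\le z_j(\mu)\le2\beta\}.$$

By Lemma 4.3(a), $z_j(\mu)$ is within a factor $4n^2$ of $\beta$ on this interval. So $x_i(\mu)$ is modeled there with exponent $0$ if $j=i$, and with exponent $1$ if $j=i'$.

Removing these intervals leaves at most $V_i+V_{i'}+1$ intervals. Let $I$ be one of them. We show that exponent $\frac12$ works on $I$.

Fix $j\in\{i,i'\}$. By continuity, every vertex $\omega$ is either *low*, with $\omega_j<z_j(\mu)/2$ throughout $I$, or *high*, with $\omega_j>2nz_j(\mu)$ throughout $I$. Take $\mu\le\tilde\mu$ in $I$ and write

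$$z(\mu)=\sum_\omega\lambda_\omega\omega+u,$$

a convex combination of vertices plus a nonnegative vector $u\in L$. Put

$$s=\sum_{\omega\text{ high}}\lambda_\omega\omega+u,\qquad \lambda=\sum_{\omega\text{ high}}\lambda_\omega .$$

Then $0\le s\le z(\mu)$, $s_j\ge z_j(\mu)/2$ and $s_j\ge2n\lambda z_j(\tilde\mu)$.

Let $\kappa=2nz_j(\tilde\mu)/s_j$. We have $\kappa\lambda\le1$, and $\kappa\ge1$ by Lemma 4.3(a). The point

$$\bar z=\kappa s+(1-\kappa\lambda)z(\mu)$$

therefore lies in $F$, with $\bar z\le2\kappa z(\mu)$ and $\bar z_j\ge2nz_j(\tilde\mu)$. By (2),

$$2n\tilde\mu\le\bar z_jz_{j'}(\tilde\mu)\le g(\bar z)+n\tilde\mu\le4\kappa^2n\mu+n\tilde\mu .$$

Thus $\kappa\ge\frac12\sqrt{\tilde\mu/\mu}$. Since $\kappa\le4nz_j(\tilde\mu)/z_j(\mu)$, we obtain

$$\frac{z_j(\tilde\mu)}{z_j(\mu)}\ge\frac1{8n}\sqrt{\frac{\tilde\mu}\mu}.$$

This holds for both members of the pair, and their two ratios have product $\tilde\mu/\mu$. Hence $x_i(\mu)/\sqrt\mu$ varies by a factor of at most $8n$ on $I$. Summing the numbers of intervals over all pairs gives at most $2V+n$. ∎

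An *$(S,d,\eta)$-curve* is a continuous curve in $F$ that starts at $z^0$, lies in $\mathcal N(\eta)$ except possibly for its last point, and consists of $S\ge1$ arcs of the form

$$z_j=\frac{f_j(s)}{f_0(s)},\qquad 0\le s\le1.$$

On each arc, $f_0,\dots,f_{2n}$ are real polynomials of degree at most $d$, where $d\ge1$, and $f_0$ has no zero in $[0,1]$. The gap need not be monotone along the curve.

**Lemma 4.8.** *If an $(S,d,\eta)$-curve ends at a point with gap $n\mu_*<n\mu^0$, then there is a $(T,K,2d)$-model on $(\mu_*,\mu^0]$ with*

$$T=O(nd^2S),\qquad \log K=O\big(d+\log(n/\eta)\big).$$

**Proof.** Fix an arc and a pair $\{i,i'\}$. Let $\mu(s)$ be the gap at parameter $s$ divided by $n$, and omit the last point of the curve.

The polynomial $f_0f_if_{i'}$ has at most $3d$ complex roots. Cover the parameter range by at most $3d$ intervals, on each of which one root $\tau$ is nearest to $s$. Put $\rho(s)=|s-\tau|>0$. For every root $\tilde\tau$, the triangle inequality shows that $|s-\tilde\tau|$ is within a factor 2 of $\max(\rho(s),|\tau-\tilde\tau|)$.

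Cut again wherever $\rho(s)=|\tau-\tilde\tau|$. This leaves at most $18d^2$ intervals. On each of them, the two coordinates of the arc are within a factor $4^d$ of $c\rho^p$ and $\tilde c\rho^{\tilde p}$, where $c,\tilde c>0$ and $p,\tilde p$ are integers in $[-d,d]$. If there are no roots, take $\rho=1$ and $p=\tilde p=0$.

By Lemma 4.3(b), the central coordinates $x_i(\mu(s))$ and $y_i(\mu(s))$ are within a factor $K_1=4^d\cdot3n/\eta$ of the same two expressions. There are two cases.

Suppose that $p\tilde p\ge0$ and $p+\tilde p\ne0$. Put $\alpha=p/(p+\tilde p)\in[0,1]$, whose denominator is at most $2d$. The powers of $\rho$ cancel in

$$x_i(\mu)/\mu^\alpha=x_i(\mu)^{1-\alpha}y_i(\mu)^{-\alpha},$$

so this quotient is within a factor $K_1$ of a constant.

Otherwise $p\tilde p<0$ or $p=\tilde p=0$. Assume first that $|p|\le|\tilde p|$. For two parameters with $\mu(s)\le\mu(\tilde s)$, put $\xi=\rho(s)/\rho(\tilde s)$. Lemma 4.3(a) gives $\xi^p,\xi^{\tilde p}\le2nK_1^2$. Since $-p$ lies between $0$ and $\tilde p$, also $\xi^{-p}\le2nK_1^2$. Thus $x_i(\mu(s))$ is within a factor $2nK_1^3$ of a constant, and we take $\alpha=0$. If $|p|>|\tilde p|$, the same argument applies to $y_i$, and we take $\alpha=1$.

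The images of the parameter intervals under $\mu(\cdot)$ are intervals. Over all arcs they cover $(\mu_*,g(z^0)/n]$, and $g(z^0)/n\ge\mu^0/2$. On $[\mu^0/2,\mu^0]$, Lemma 4.3(a) shows that $x_i(\mu)$ is within a factor $4n$ of $x_i(\mu^0)$. Adding this interval gives the model, with $K=2nK_1^3$. ∎

**Theorem 4.1.** *Let (1) be monotone, and let $z^0\in F$ satisfy $\delta(z^0,\mu^0)\le\frac1{12}$. Each iteration of the algorithm takes $O(n^4)$ operations, and the following statements hold.*

*(a) The gap is at most $\epsilon$ after $O\big(\sqrt n\log(2+n\mu^0/\epsilon)\big)$ iterations.*

*(b) The algorithm returns an exact, maximally complementary solution after $O\big(\sqrt n\,(n+V)\log n\big)$ iterations. This number is $O(2.6^n)$, independently of $M$, $N$, $q$ and $z^0$.*

*(c) If an $(S,d,\eta)$-curve ends at $\bar z$, then the algorithm reaches a point with gap at most $g(\bar z)$ after*

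$$O\Big(n^{3/2}d^3\big(d+\log\tfrac n\eta\big)S\Big)$$

*iterations. This includes the case $g(\bar z)=0$.*

**Proof.** The cost follows from Lemma 4.2. At the start of each iteration, $g(z)\le\frac{13}{12}n\mu$. Each completed iteration multiplies $\mu$ by at most $1-\theta$, which proves (a).

The first bound in (b) follows from Lemmas 4.2, 4.6 and 4.7 with $\mu_*=0$. For the second, cut $F$ by a sufficiently large upper bound on $e^Tz$. This gives an $n$-dimensional polytope with at most $2n+1$ facets that retains every vertex of $F$. By the upper bound theorem (McMullen, 1970), such a polytope has at most

$$2\binom{2n+1-\lceil n/2\rceil}{\lfloor n/2\rfloor}\le3\Big(\frac{3\sqrt3}2\Big)^n$$

vertices, where we used $\binom ab\le3^a/2^{a-b}$. Now $V$ is at most $2n$ times this number, and $3\sqrt3/2<2.6$.

For (c), put $\mu_*=g(\bar z)/n$. If $\mu_*\ge\mu^0$, use (a). Otherwise, by Lemmas 4.6 and 4.8, the algorithm stops or reaches $\mu\le\mu_*$ within the stated bound. In the latter case, $O(\sqrt n)$ more iterations remove the factor $\frac{13}{12}$. ∎

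The trajectory of $p$ iterations is itself a curve of the kind in (c), with at most $2p$ arcs, $d=2$ and $\eta=3/5$. So (c) compares the algorithm with the best member of a class to which it belongs. The last result shows that the term $\varphi(t)\Delta_2$ cannot be omitted, in line with the observation of Monteiro and Wright (1994).

**Theorem 4.2.** *Let $n=2$, $N=I$, $M=\operatorname{diag}(1,0)$, $q=(0,1)^T$, $z^0=e$ and $\mu^0=1$.*

*(a) The algorithm solves this problem in one iteration.*

*(b) For $0<\epsilon<1$, a piecewise linear curve in $\mathcal N(\eta)$ from $z^0$ to a point with gap at most $\epsilon$ has at least $\log(1/\epsilon)/\big(2\log(16/\eta^2)\big)$ segments.*

*(c) Suppose that $\psi(0)=0$ and that $z^0+(1-t)\Delta_1+\psi(t)\Delta_2$ equals the central point $z(t)$ for $0<t\le1$ and its limit for $t=0$. Then $\psi$ is a multiple of $t-\sqrt t$.*

**Proof.** The central path is $x(\mu)=(\sqrt\mu,\mu)$, $y(\mu)=(\sqrt\mu,1)$. At $z^0$ we have $h=(\frac12,1,\frac12,0)$. The choice $w^{(1)}=(1,0,1,0)$, $w^{(2)}=(0,1,0,0)$ gives $E\equiv0$, which proves (a).

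In $\mathcal N(\eta)$ we have $\eta/2\le x_2/x_1^2\le2/\eta$. Consider a segment along which $x_1$ falls from $a$ to $\xi a$, where $0<\xi<1$. At the point with weight $\xi$ on the initial endpoint, $x_1\le2\xi a$ and $x_2\ge\xi\eta a^2/2$. Hence $\xi\ge\eta^2/16$. Since the gap is at least $x_1^2$, this proves (b).

In (c), the first coordinate reads $\sqrt t=1+(1-t)a+\psi(t)b$ for constants $a$ and $b$. Setting $t=0$ gives $a=-1$, so $b\,\psi(t)=\sqrt t-t$. ∎

## Conclusion and future works

The function $t-\sqrt t$ has a specific role in the monotone HLCP. Up to polynomial factors, every coordinate of the central path is piecewise proportional to $1$, $\sqrt\mu$ or $\mu$, and $t-\sqrt t$ is the correction that lets a chord follow all three behaviors at once. From a well-centered start, this gives exact termination with a data-independent iteration bound. It also brings the iteration count within a factor $O(n^{3/2}\log n)$ of the best curve of bounded-degree rational arcs in a fixed wide neighborhood.

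Three questions remain. First, the analysis uses exact real arithmetic with radicals, and we have not bounded the bit length of the iterates. Second, we assumed a well-centered starting point; an initialization in the style of Dadush et al. (2026) might remove this assumption. Third, it would be useful to find classes of quadratic programs whose central paths have models of polynomial size, since Lemma 4.6 would then give a polynomial iteration bound independent of the data.
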